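# Limits on Tuning Bayes Factor Estimates from Several Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract:** Doss (2010) estimates Bayes factors from several Markov chains by weighting the chains in proportion to their lengths and fitting control variates by least squares. He asks how the weights and coefficients should be chosen to allow for serial dependence. We determine how much can be gained, in the worst case, by answering this question. If the chains are reversible with spectra in $[0,\lambda]$, no choice removes more than a fraction $\lambda^2$ of the asymptotic variance. This bound is sharp even for two chains with identical spectra. For finite models in which the number of chains is part of the input, and for any small fixed $\delta>0$, it is NP-hard to distinguish the case where a fraction $\lambda^2-\delta$ can be removed from the case where at most $\delta$ can. Thus, unless P = NP, no polynomial-time tuning rule has a better constant-factor guarantee than the untuned estimate. The bound and the hardness result hold whether the Bayes factors for the sampled priors are known or estimated from the same chains.

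*Key words and phrases:* Bayes factors, control variates, effective sample size, hardness of approximation, importance sampling, Markov chain Monte Carlo.

## 1. Introduction

Consider a Bayesian model with likelihood $\ell$ and a family of priors $\nu_h$, and let $m_h=\int \ell\nu_h$. We have independent Markov chains for the posteriors under $\nu_{h_1},\dots,\nu_{h_k}$, and wish to estimate $B(h,h_1)=m_h/m_{h_1}$. Doss (2010) does this by importance sampling from a mixture of the $k$ posteriors, with control variates built from the ratios $d_l=m_{h_l}/m_{h_1}$. His mixture weights are the sample fractions, and his coefficients come from least squares.

These choices are designed for independent draws. In his Section 2.2, Doss poses the problem of finding optimal, or at least good, weights and coefficients for Markov chains. He suspects that the problem is very hard. He also suggests that his estimate should do well when the chains mix at similar rates.

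A simple calculation shows what is at stake. Suppose two equally long chains have the same stationary distribution, and that a function has autocorrelations $\lambda^t$ in the first chain and none in the second. Put $\kappa=(1+\lambda)/(1-\lambda)$. The mean of the two sample averages has variance proportional to $(\kappa+1)/4$, while the best weighted mean gives $\kappa/(\kappa+1)$. Tuning multiplies the variance by
$$
\frac{4\kappa}{(\kappa+1)^2}=1-\lambda^2 . \tag{1.1}
$$

We show that (1.1) is the limit for any number of reversible chains with spectra in $[0,\lambda]$, even when their stationary distributions differ. Our main result is that, unless P = NP, no polynomial-time rule can be relied on to obtain any fixed part of this gain, even when nearly all of it is available.

Section 2 defines the estimates and states the two theorems. Section 3 gives two examples with identical spectra. In the first, the least squares control variates inflate the variance by nearly the largest possible factor. In the second, perfect tuning gains nothing, although a much better estimate exists. Section 4 discusses related work and the scope of the results, and the Appendix contains the proofs.

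## 2. The Choice of Weights and Coefficients

Fix $h$ and write $B=B(h,h_1)$. Let $p_l=\ell\nu_{h_l}/m_{h_l}$ and $f=\ell\nu_h/m_{h_1}$, so that $\int f=B$. For $c\in\mathbb R^k$ write $p_c=\sum_l c_lp_l$. Chain $l$ produces $\theta^{(l)}_1,\dots,\theta^{(l)}_{n_l}$, and $n_l/n\to a_l>0$, where $n=\sum_l n_l$. A subscript $l$ on a moment refers to $p_l$. For the stationary chain, define
$$
Q_l(u)=\lim_{N\to\infty}N^{-1}\operatorname{Var}\Big(\sum_{i=1}^N u(\theta_i^{(l)})\Big).
$$

We use the following conditions.

**C1** The function $f$ vanishes wherever $p_a$ does, and $\int f^2/p_a<\infty$.

**C2** The $p_l$ are linearly independent, and the graph joining $j$ to $l$ when $\int\min(p_j,p_l)>0$ is connected.

**C3** There are constants $0<\tau_l^-\le\tau_l^+<\infty$ such that, for all $u\in L^2(p_l)$, the limit $Q_l(u)$ exists and
$$
\tau_l^-\operatorname{Var}_l u\le Q_l(u)\le\tau_l^+\operatorname{Var}_l u .
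$$

The spectrum of a chain always means the spectrum of its transition operator on functions with mean zero. A reversible chain with spectrum in $[0,\lambda]$, $\lambda<1$, satisfies C3 with $\tau_l^-=1$ and $\tau_l^+=(1+\lambda)/(1-\lambda)$.

### 2.1. The estimates and their variances

Put $r=f-Bp_1$. A *split* is a vector $g=(g_1,\dots,g_k)$, with $g_l\in L^2(p_l)$, such that $\sum_l g_lp_l=r$. It is *centered* if $E_lg_l=0$ for every $l$. Define
$$
V(g)=\sum_{l=1}^k Q_l(g_l)/a_l .
$$
This is the asymptotic variance of $B+\sum_l n_l^{-1}\sum_i g_l(\theta_i^{(l)})$, which has mean $B$ in stationarity. The constant $B$ is only a normalization. Once it is absorbed into $g_1$, the constraint reads $\sum_l g_l\nu_{h_l}/d_l=\nu_h$ wherever $\ell>0$.

A *tuned split* has the form
$$
g_l=c_l+w_lU,\qquad U=\frac{r-p_c}{p_w},\qquad w\in(0,\infty)^k,\ c\in\mathbb R^k. \tag{2.1}
$$
There are two settings. In each we specify the admissible splits and, for each $w$, a default split $g^w$.

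*The vector $d$ is known.* All splits are admissible. The tuned splits give the estimates in Doss's problem, with mixture weights $w$ and arbitrary control variate coefficients. (Adding a multiple of $w$ to $c$ leaves $g$ unchanged, so there are $k-1$ free coefficients.) The default $g^w$ uses the $c$ that minimizes $\int U^2p_w$, so that
$$
E_lU=0,\qquad l=1,\dots,k. \tag{2.2}
$$
Then $V(g^a)$ is the variance $\sigma^2(h)$ of Doss's regression estimate. His estimate without control variates, whose variance is $\tau^2(h)$, corresponds to $w=a$ and $c=(-B,0,\dots,0)$.

*The vector $d$ is estimated from the same chains.* Here we solve
$$
\hat d_j=\sum_{l=1}^k\frac{w_l}{n_l}\sum_{i=1}^{n_l}
\frac{\nu_{h_j}(\theta_i^{(l)})}{\sum_s w_s\nu_{h_s}(\theta_i^{(l)})/\hat d_s},
\qquad \hat d_1=1, \tag{2.3}
$$
and estimate $B$ by putting $\nu_h$ in the numerator. For $w=a$ this is the estimate of Kong et al. (2003). For each $w$, exactly one split of the form (2.1) is centered, and it gives the linearization of this estimate (Appendix A.1). We call this split $g^w$. In this setting only centered splits are admissible.

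In either setting, let
$$
V_0=V(g^a),\qquad
V_{\rm tune}=\inf_{g\text{ tuned, admissible}}V(g),\qquad
V_*=\inf_{g\text{ admissible}}V(g).
$$

### 2.2. How much variance can be removed

**Theorem 1.** *Assume C1–C3. Let $\kappa=\max_l\tau_l^+/\tau_l^-$, $\varrho=(\kappa-1)/(\kappa+1)$, and $w_l=a_l/\tau_l^+$. In either setting,*
$$
(1-\varrho^2)V(g^w)\le V_*\le V_{\rm tune}\le V(g^w).
$$
*In particular, if all the chains are reversible with spectra in $[0,\lambda]$, then*
$$
(1-\lambda^2)V_0\le V_*\le V_{\rm tune}\le V_0. \tag{2.4}
$$

The weights in the theorem are conservative effective sample sizes. They do not depend on $h$, so one choice serves the whole family of Bayes factors.

If reversible chains with spectra in $[-\lambda,\lambda]$ are subsampled at an even spacing $t$, then tuning can remove at most a fraction $\lambda^{2t}$ of the variance of the estimate based on the subsamples. For $\lambda=0.95$ and $t=50$, this is less than 0.6%.

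### 2.3. The difficulty of finding better weights

A *finite instance* consists of a finite parameter space and rational tables for the priors, the likelihood, the transition matrices and $a$. The number $k$ is part of the input. For rational weights and coefficients, the variance can be computed exactly in polynomial time by linear algebra.

**Theorem 2.** *Fix a rational $\lambda\in(0,1)$, a number $\delta\in(0,\lambda^2/2)$, and either setting. Consider finite instances that satisfy C1–C3, have $V_0>0$, and in which every chain is reversible with spectrum $\{0,\lambda\}$. It is NP-hard to distinguish between*

(i) $V_{\rm tune}\le(1-\lambda^2+\delta)V_0$, *and*

(ii) $V_{\rm tune}\ge(1-\delta)V_0$.

*This remains true if, in (ii), the infimum defining $V_{\rm tune}$ is also taken over all sample fractions.*

**Corollary.** *Fix a rational $\lambda\in(0,1)$, and consider finite instances satisfying C1 and C2 whose chains are reversible with spectra in $[0,\lambda]$. The untuned estimate has variance at most $V_{\rm tune}/(1-\lambda^2)$. Unless P = NP, there is no constant $C<1/(1-\lambda^2)$ for which a polynomial-time algorithm always finds an admissible tuned split with variance at most $CV_{\rm tune}$.*

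The first assertion is (2.4). For the second, choose $\delta$ with $C(1-\lambda^2+\delta)<1-\delta$. Comparing the variance of the algorithm's output with $(1-\delta)V_0$ would then distinguish (i) from (ii).

The difficulty arises because the weights determine the shapes of the control variates $p_j/p_w$. In our construction one chain contributes nearly all the variance. A single control variate can cancel much of its slowly mixing component, but forming that variate requires giving weight to the right subset of the other chains.

## 3. Illustration

In both examples $d$ is known, the likelihood is constant, $k=2$ and $a_1=a_2=1/2$. We fix $\lambda\in(0,1)$ and put $\kappa=(1+\lambda)/(1-\lambda)$.

**Least squares can fail when the chains mix identically**

Let $\nu_h=\mathcal N(h,I_2)$. With $u=(1,-1)$ and $v=(1,\kappa)$, take $h_1=-\epsilon u$, $h_2=\epsilon u$ and $h=\epsilon v$. In chain $l$, the first coordinate of $\xi=\theta-h_l$ is a Gaussian autoregression with coefficient $\lambda$, and the second is drawn afresh at each step. The chains are translates of one another. They are reversible, with spectrum $\{0,\lambda,\lambda^2,\dots\}$, and $Q_l(b\cdot\xi)=\kappa b_1^2+b_2^2$.

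The response and the control variate are
$$
Y=\frac{f}{p_a}=\frac{\exp\{\epsilon v\cdot\theta+\epsilon^2(|u|^2-|v|^2)/2\}}{\cosh(\epsilon u\cdot\theta)},
\qquad
Z=\frac{p_2-p_1}{p_a}=2\tanh(\epsilon u\cdot\theta).
$$
As $\epsilon\to0$, dominated convergence gives $(Y-1)/\epsilon\to v\cdot\xi$ and $Z/(2\epsilon)\to u\cdot\xi$ in $L^2$, for each chain. The least squares residual, divided by $\epsilon$, therefore converges to
$$
\Big(v-\frac{v\cdot u}{|u|^2}u\Big)\cdot\xi=\frac{\kappa+1}{2}(\xi_1+\xi_2).
$$
Since $Q_l$ is continuous on $L^2$,
$$
\frac{\sigma^2(h)}{\tau^2(h)}\longrightarrow
\frac{(\kappa+1)^3/4}{\kappa+\kappa^2}=\frac1{1-\lambda^2}.
$$
Thus (2.4) is sharp, and equal mixing rates offer no protection. For $\lambda=0.99$, using the control variates multiplies the variance by about 50.

**Perfect tuning can miss the entire gain**

The following sampler is also used in the Appendix. Given a density $p$ and a statistic $T$, draw the next state from $p$ with probability $1-\lambda$. Otherwise draw it from $p$ conditioned on the current value of $T$. This chain is reversible and uniformly ergodic. On functions with mean zero its operator is $\lambda E(\cdot\mid T)$, so
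$$
Q(u)=\operatorname{Var}u+(\kappa-1)\operatorname{Var}E(u\mid T). \tag{3.1}
$$

Let $\theta=(x,y,z)\in\{-1,1\}^3$ and $0<\epsilon<1/2$, and take
$$
p_1=\frac{1+\epsilon x}{8},\qquad p_2=\frac{1-\epsilon x}{8},\qquad f=p_1+\frac{y+z}{32}.
$$
Use $T=y$ in chain 1 and $T=z$ in chain 2. Both spectra are $\{0,\lambda\}$.

Every tuned split has the form $g_l=\psi_l(x)+\phi_l(x)(y+z)/4$, where $\phi_l=w_l/(8p_w)$, and so $E_1\phi_1+E_2\phi_2=1$. By (3.1),
$$
V(g)\ge\frac{\kappa+1}{8}\big\{(E_1\phi_1)^2+(E_2\phi_2)^2\big\}\ge\frac{\kappa+1}{16}.
$$
The default split is $g_1=g_2=(y+z)/8$, which gives equality. Hence $V_{\rm tune}=V_0$.

On the other hand, the split
$$
g_1=\frac{y+\kappa z}{4(\kappa+1)(1+\epsilon x)},\qquad
g_2=\frac{\kappa y+z}{4(\kappa+1)(1-\epsilon x)}
$$
has $V(g)\to\kappa/\{4(\kappa+1)\}=(1-\lambda^2)V_0$ as $\epsilon\to0$. So even an exact solution of Doss's problem would not improve his estimate's worst-case efficiency relative to $V_*$.

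## 4. Discussion

For independent draws, $\lambda=0$ and (2.4) says that the untuned estimate is optimal. This is known in several forms: see Meng and Wong (1996), Tan (2004) and Kondapaneni et al. (2019). The control variates are those of Owen and Zhou (2000), and splits are the signed version of multiple importance sampling (Veach and Guibas (1995)). Theorem 1 combines the orthogonality behind these results with the Kantorovich inequality. That use of the inequality is classical in regression with correlated errors (Watson (1955), Bloomfield and Watson (1975)).

The closest work on the optimization problem is He and Owen (2014). They show that, for independent sampling from a mixture, the variance is jointly convex in the mixture probabilities and the control variate coefficients. Theorem 2 shows that optimizing weights and coefficients is intractable at every fixed rational level of dependence $\lambda>0$.

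For Markov chains, Meng and Wong (1996) suggest effective sample sizes. Doss and Tan (2014) and Roy, Tan and Flegal (2018) allow general weights and supply variance estimates with which to select them. Theorem 1 gives a guarantee for effective sample sizes, and the Corollary limits what a numerical search can guarantee. Our hardness result concerns a single Bayes factor. We have not treated criteria such as the trace of the covariance matrix of $\hat d$.

Theorem 2 rests on the hardness of learning noisy conjunctions by halfspaces, due to Feldman et al. (2012). It is a worst-case statement. In its proof $k$ grows and the priors have different supports, so it does not preclude useful tuning with a few chains.

The theorem is also specific to the form (2.1). For fixed $w$, optimizing $c$ is a convex quadratic problem. So is computing $V_*$ on a finite space, although the size of that problem grows with the space. Together with the second example, this suggests searching over linear families of splits instead of over mixture weights. Finally, Theorem 1 does not cover control variates constructed from the transition kernel, such as those of Dellaportas and Kontoyiannis (2012).

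## Appendix: Proofs

### A.1. The centered tuned split

Let $M_{lj}=E_l(w_jp_j/p_w)$. This stochastic matrix is irreducible by C2, and $w_lM_{lj}=w_jM_{jl}$. Writing $c_l=-w_lb_l$, we see that (2.1) is centered exactly when
$$
\{(I-M)b\}_l=E_l(r/p_w),\qquad l=1,\dots,k. \tag{A.1}
$$
Because $\sum_lw_lE_l(r/p_w)=\int r=0$, there is a solution. It is unique up to an additive constant, which does not affect $g$.

To connect this split with (2.3), put $\Delta_j=\log(\hat d_j/d_j)$ and
$$
L(u)=\sum_l\frac{w_l}{n_l}\sum_i\big\{(u/p_w)(\theta_i^{(l)})-E_l(u/p_w)\big\}.
$$
Linearizing (2.3) gives $\{(I-M)\Delta\}_j=L(p_j)$, with $\Delta_1=0$. Linearize the estimate of $B$ in the same way, and subtract $B$ times the equation for $j=1$. The resulting error is
$$
L(r)+\sum_l w_l\Delta_lE_l(r/p_w)
=L(r)+\sum_jw_jb_jL(p_j)
=\sum_l\frac1{n_l}\sum_i g^w_l(\theta_i^{(l)}),
$$
where the first equality uses (A.1) and the symmetry of $w_lM_{lj}$.

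### A.2. Proof of Theorem 1

Identify functions that differ by a constant, and let
$$
\langle g,g'\rangle_w=\sum_l\operatorname{Cov}_l(g_l,g_l')/w_l .
$$
Let $U$ be the function in (2.1) for $g^w$. It is square integrable by C1. For any admissible $g$,
$$
\langle g,g^w\rangle_w=\int rU-\sum_l(E_lg_l)(E_lU)=\int rU .
$$
The sum vanishes by (2.2) when $d$ is known, and by centering otherwise. The right side does not depend on $g$. Hence, for every $w$,
$$
\langle g,g^w\rangle_w=\|g^w\|_w^2,\qquad
\|g-g^w\|_w^2=\|g\|_w^2-\|g^w\|_w^2. \tag{A.2}
$$

Now take $w_l=a_l/\tau_l^+$. By C3, $V(g)=\langle g,Ag\rangle_w$ for a self-adjoint operator $A$ with spectrum in $[1/\kappa,1]$. Write $x=g^w$; we may assume $\|x\|_w>0$. By (A.2) and the Cauchy–Schwarz inequality,
$$
\|x\|_w^4\le V(g)\,\langle x,A^{-1}x\rangle_w .
$$
Since $t+1/(\kappa t)\le1+1/\kappa$ on $[1/\kappa,1]$,
$$
2\big\{V(x)\langle x,A^{-1}x\rangle_w/\kappa\big\}^{1/2}
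\le V(x)+\langle x,A^{-1}x\rangle_w/\kappa
\le(1+1/\kappa)\|x\|_w^2 .
$$
Together these give $V(g)\ge4\kappa(\kappa+1)^{-2}V(x)=(1-\varrho^2)V(x)$.

For (2.4), take $\tau_l^-=1$ and $\tau_l^+=(1+\lambda)/(1-\lambda)$ for every $l$. Then $\varrho=\lambda$, and $g^w=g^a$ because $w$ is proportional to $a$. ∎

### A.3. Proof of Theorem 2

We use the following result of Feldman et al. (2012). In the form given here, it is a special case of the main theorem of Ghoshal and Saket (2021).

*For every fixed $\epsilon>0$, given an explicit distribution $\mu$ on pairs $(x,y)\in\{0,1\}^m\times\{-1,1\}$, it is NP-hard to distinguish the case where some conjunction of literals predicts $y$ with probability at least $1-\epsilon$ from the case where no halfspace predicts $y$ with probability greater than $1/2+\epsilon$.*

We first normalize the input. Reverse the labels, append the complement of each coordinate, and delete coordinates that vanish on the support $\mathcal E$ of $\mu$. Number the remaining coordinates $2,\dots,k$. The sets $\{x_j=1\}$ are nonempty and cover $\mathcal E$. Write $\mathcal E_S=\bigcup_{j\in S}\{x_j=1\}$.

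If a label has probability greater than $1/2+\epsilon$, the second case is excluded, and we may substitute a fixed balanced instance of the first. Otherwise, reweight the two labels to have probability $1/2$ each, which moves $\mu$ by at most $\epsilon$ in total variation. After renaming $2\epsilon$ as $\epsilon$, we have $E_\mu y=0$, and the two cases become:

**(Y)** For some $S$, the sets $\mathcal E_S$ and $\{y=1\}$ differ by a set of probability at most $\epsilon$.

**(N)** For every halfspace $H$, $|E_\mu(y1_H)|\le\epsilon$.

We take $\epsilon\le1/4$ rational, to be chosen at the end in terms of $\lambda$ and $\delta$ alone.

**Step 1: The model.** Put
$$
\kappa=\frac{1+\lambda}{1-\lambda},\qquad
\eta=\frac{\epsilon^2}{k-1},\qquad
a_1=1-\epsilon,\qquad a_j=\frac{\epsilon}{k-1}\quad(j\ge2).
$$
The parameter space is $\mathcal E\cup\{\alpha_+,\alpha_-,o,o_1,\dots,o_k\}$, and the likelihood is constant. The priors, which equal the posteriors, are as follows.

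| | $e\in\mathcal E$ | $\alpha_+$ | $\alpha_-$ | $o$ | Remaining mass at |
|---|---|---|---|---|---|
| $p_1$ | $\eta\mu(e)/2$ | $\eta/4$ | $\eta/4$ | $0$ | $o_1$ |
| $p_j,\ j\ge2$ | $x_j(e)\mu(e)/3$ | $0$ | $0$ | $1/3$ | $o_j$ |
| $f$ | $(1-\lambda)\eta\mu(e)/2$ | $0$ | $\eta/2$ | $\lambda\eta/2$ | $o_1$ |

Thus $B=1$. Only $p_l$ among the sampled posteriors charges $o_l$, and every $p_j$ overlaps $p_1$. Conditions C1 and C2 therefore hold.

Let $T=y$ on $\mathcal E$, $T(\alpha_\pm)=\pm1$, and $T=0$ elsewhere. For each $p_l$, use the sampler in (3.1) on its support. Under every $p_l$, the statistic $T$ is nonconstant and does not determine the state, so every spectrum is $\{0,\lambda\}$. The construction takes polynomial time.

**Step 2: The contribution of chain 1.** The other chains do not visit $\alpha_\pm$ or $o_1$. Every split therefore has $g_1=\phi+G$, where $\phi(\alpha_\pm)=\mp1$, $\phi$ vanishes elsewhere, and $G$ is supported on $\mathcal E$. We have
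$$
\operatorname{Var}_1\phi=\eta/2,\qquad
\operatorname{Cov}_1(\phi,G)=0,\qquad
E_1(\phi\mid T)=-T/2 .
$$
Put $q=\eta(\kappa+1)/4$. Then (3.1) gives $Q_1(\phi)=Q_1(y1_{\mathcal E})=q$ and
$$
Q_1(\phi+G)=q-2\lambda q\,E_\mu(yG)+Q_1(G). \tag{A.3}
$$
In particular,
$$
Q_1(\phi+\lambda y1_{\mathcal E})=(1-\lambda^2)q. \tag{A.4}
$$
Also, $\operatorname{Var}_1G$ lies between $\eta E_\mu G^2/4$ and $\eta E_\mu G^2/2$, so
$$
\frac{q}{\kappa+1}E_\mu G^2\le Q_1(G)\le2q\,E_\mu G^2. \tag{A.5}
$$

**Step 3: Case (N).** For a tuned split, $G=c_1+w_1(r-p_c)/p_w$ on $\mathcal E$. After $\mu(e)$ is canceled, this is a ratio of affine functions of $x$ with positive denominator. Every set $\{G>t\}$ is therefore a halfspace.

Let $G_K$ be $G$ clipped to $[-K,K]$, so that $G_K=-K+\int_{-K}^K1_{\{G>t\}}\,dt$. By (N), $|E_\mu(yG_K)|\le2K\epsilon$. Moreover, $|G-G_K|\le G^2/(4K)$. Optimizing over $K$ yields
$$
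|E_\mu(yG)|\le(2\epsilon E_\mu G^2)^{1/2}.
$$
Insert this and (A.5) into (A.3), and minimize over $E_\mu G^2$. For every tuned split and every choice of sample fractions, we obtain
$$
V(g)\ge Q_1(g_1)\ge q\{1-2(\kappa+1)\epsilon\}. \tag{A.6}
$$

**Step 4: The default split for a subset of the chains.** Suppose $\pi=\mu(\mathcal E_S)\ge1/4$, and put $G_S=\lambda(1_{\mathcal E_S}/\pi-1_{\mathcal E})$. Partition $\mathcal E_S$ into sets $D_j\subset\{x_j=1\}$, $j\in S$. Define
$$
\tilde g_1=\phi+G_S,\qquad
\tilde g_j=\frac{3\lambda\eta}{2\pi}\big\{\mu(D_j)1_{\{o\}}-1_{D_j}\big\}\quad(j\in S),
$$
and set the other components equal to zero.

Every component has mean zero. The function $\sum_l\tilde g_lp_l$ equals $-\lambda p_1$ on $\mathcal E$, $\mp\eta/4$ at $\alpha_\pm$, $\lambda\eta/2$ at $o$, and zero elsewhere. So $\tilde g$ is a centered split. Furthermore,
$$
\sum_{j\in S}\frac{\operatorname{Var}_j\tilde g_j}{a_j}
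=\frac{k-1}{\epsilon}\,\frac{3\lambda^2\eta^2}{4\pi^2}\sum_{j\in S}\{\mu(D_j)^2+\mu(D_j)\}
\le6\eta\epsilon. \tag{A.7}
$$

The chains in $\{1\}\cup S$ satisfy C1 and C2 on their own. Let $\gamma^S$ be their centered tuned split with weights $a_l$, extended by zeros. Its first component is $\phi+G$, where $E_\mu G=0$. Also $G=-\lambda$ on $\mathcal E\setminus\mathcal E_S$, because no chain in $S$ visits that set.

Among such functions, $G_S$ has the smallest second moment. Hence
$$
\|\gamma^S\|_a^2\ge\operatorname{Var}_1(\phi+G_S)/a_1 .
$$
Applying (A.2) to these chains and using (A.7), we get $\|\tilde g-\gamma^S\|_a^2\le6\eta\epsilon$. Now $V^{1/2}$ is a seminorm bounded by $\kappa^{1/2}\|\cdot\|_a$, and $\kappa\eta\le4q$. Using (A.7) once more gives
$$
\Big|V(\gamma^S)^{1/2}-\{Q_1(\phi+G_S)/a_1\}^{1/2}\Big|
\le2(6\kappa\eta\epsilon)^{1/2}\le10(\epsilon q)^{1/2}. \tag{A.8}
$$

For $S=\{2,\dots,k\}$ we have $G_S=0$. In this case the argument also applies to the default split when $d$ is known, since $\operatorname{Var}_1(\phi+G)\ge\operatorname{Var}_1\phi$ for every $G$. Thus, in both settings,
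$$
\big|(V_0/q)^{1/2}-(1-\epsilon)^{-1/2}\big|\le10\epsilon^{1/2}. \tag{A.9}
$$

**Step 5: Case (Y).** Take $S$ as in (Y), so that $|\pi-1/2|\le\epsilon$. Then
$$
\|G_S-\lambda y\|_{L^2(\mu)}\le\frac{|1-2\pi|}{\pi^{1/2}}+2\epsilon^{1/2}\le4\epsilon^{1/2}.
$$
By (A.4), (A.5) and (A.8),
$$
\{V(\gamma^S)/q\}^{1/2}\le
\frac{(1-\lambda^2)^{1/2}+6\epsilon^{1/2}}{(1-\epsilon)^{1/2}}+10\epsilon^{1/2}. \tag{A.10}
$$

It remains to approximate $\gamma^S$ using positive weights. Take $w_l=a_l$ on $\{1\}\cup S$ and $w_l=t$ elsewhere, and let $t\downarrow0$. The functions $w_lp_l/p_w$ and $r/p_w$ converge: at the points $o_j$ they do not depend on $t$, and elsewhere $p_w$ stays bounded away from zero.

The limiting matrix $M$ has $M_{l1}>0$ for every $l$. Rows $2,\dots,k$ of (A.1), with $b_1=0$, therefore have a nonsingular limit, and $b$ converges. For $l\in S$, the limiting equations are those of the smaller system. Hence the centered tuned splits $g_l=w_l(U-b_l)$ converge to $\gamma^S$ on the support of each $p_l$. They are admissible in both settings, so $V_{\rm tune}\le V(\gamma^S)$.

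**Conclusion.** The bounds (A.6), (A.9) and (A.10), expressed relative to $q$, depend only on $\lambda$ and $\epsilon$. For sufficiently small $\epsilon=\epsilon(\lambda,\delta)$, they show that $V_0>0$, that (Y) implies (i), and that (N) implies (ii), even when the sample fractions may be changed. ∎

## References

Bloomfield, P. and Watson, G. S. (1975). The inefficiency of least squares. *Biometrika* **62**, 121-128.

Dellaportas, P. and Kontoyiannis, I. (2012). Control variates for estimation based on reversible Markov chain Monte Carlo samplers. *J. Roy. Statist. Soc. Ser. B* **74**, 133-161.

Doss, H. (2010). Estimation of large families of Bayes factors from Markov chain output. *Statist. Sinica* **20**, 537-560.

Doss, H. and Tan, A. (2014). Estimates and standard errors for ratios of normalizing constants from multiple Markov chains via regeneration. *J. Roy. Statist. Soc. Ser. B* **76**, 683-712.

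Feldman, V., Guruswami, V., Raghavendra, P. and Wu, Y. (2012). Agnostic learning of monomials by halfspaces is hard. *SIAM J. Comput.* **41**, 1558-1590.

Ghoshal, S. and Saket, R. (2021). Hardness of learning DNFs using halfspaces. In *Proceedings of the 53rd Annual ACM Symposium on Theory of Computing*.

He, H. Y. and Owen, A. B. (2014). Optimal mixture weights in multiple importance sampling. arXiv:1411.3954.

Kondapaneni, I., Vévoda, P., Grittmann, P., Skřivan, T., Slusallek, P. and Křivánek, J. (2019). Optimal multiple importance sampling. *ACM Trans. Graph.* **38**, Article 37.

Kong, A., McCullagh, P., Meng, X.-L., Nicolae, D. and Tan, Z. (2003). A theory of statistical models for Monte Carlo integration (with discussion). *J. Roy. Statist. Soc. Ser. B* **65**, 585-618.

Meng, X.-L. and Wong, W. H. (1996). Simulating ratios of normalizing constants via a simple identity: A theoretical exploration. *Statist. Sinica* **6**, 831-860.

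Owen, A. and Zhou, Y. (2000). Safe and effective importance sampling. *J. Amer. Statist. Assoc.* **95**, 135-143.

Roy, V., Tan, A. and Flegal, J. M. (2018). Estimating standard errors for importance sampling estimators with multiple Markov chains. *Statist. Sinica* **28**, 1079-1101.

Tan, Z. (2004). On a likelihood approach for Monte Carlo integration. *J. Amer. Statist. Assoc.* **99**, 1027-1036.

Veach, E. and Guibas, L. J. (1995). Optimally combining sampling techniques for Monte Carlo rendering. In *Proceedings of SIGGRAPH 95*, 419-428.

Watson, G. S. (1955). Serial correlation in regression analysis I. *Biometrika* **42**, 327-341.
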